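# A Short Termination Proof and a Correction for a Branch-and-Bound Method in Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Sun and Li states that their branch-and-bound method for monotone optimization stops after finitely many iterations, at an η-optimal or an ε-optimal solution according to the stopping test. For continuous nondecreasing data we prove termination, with an explicit iteration bound, by observing that in every new box some long side has been at least halved. The optimality assertion follows from one invariant, provided that no partition drops a feasible point whose value exceeds that of the splitting point by more than ε. This proviso is implicit in the original description of the method. It holds for smooth data with positive partial derivatives when η is small relative to ε, but an example shows that it cannot be omitted. After a small change in the branching, the same proof gives the whole statement for all ε, η > 0.

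**Key words:** monotone optimization, branch-and-bound method, partition, finite termination, iteration bound

## 1. Introduction

We study the problem

$$
(P)\qquad f^*=\max\{f(x)\mid x\in S\},\qquad S=\{x\in X\mid g_i(x)\le b_i,\ i=1,\dots,m\},
$$

where $X=[l,u]$ is a box in $\mathbb R^n$. Throughout, $f$ and the $g_i$ are continuous and nondecreasing in each variable on $X$.

The polyblock method of Rubinov, Tuy and Mays [4] (see also [7]) solves $(P)$ by repeatedly cutting infeasible orthants out of an outer approximation of $S$. The convexification method [6] changes variables so that polyhedral outer approximation applies. Sun and Li [5] combined these ideas in a branch-and-bound method. It splits a box at a boundary point on its diagonal, leaves sides of length at most $\eta$ uncut, and computes bounds by convexification.

Their main result [5, Theorem 2] asserts finite termination at an approximately optimal point. Its proof rests on a recursive decomposition of a difference of boxes. It then assumes an infinite run, extracts a nested sequence of boxes, passes to limits and further subsequences, and repeats the argument for each coordinate. We know of no other proof.

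In this paper the limit argument is replaced by a count. In each new box, two sides longer than $\eta$ have been multiplied by $s$ and $1-s$ for some $s\in[0,1]$. One of these factors is at most $1/2$, and a side can be halved only finitely often before its length is at most $\eta$.

The complementary factors already occur in [5, (13)–(16)], where they are used in the limit. Halving sides is the classical device of rectangular branch-and-bound (see [1], and [2] for monotone problems), and counting iterations from the depth and branching of the search tree is also standard. Rashwan [3] recently used such a count for a relaxed polyblock method. The point here is that the diagonal partition halves a side automatically, wherever the boundary point falls.

The optimality assertion needs a correction. The partition step of [5] is described as covering every point that monotonicity does not rule out. Once a short side is left uncut, this description can fail, and the theorem is then false as printed (Example 1). We therefore prove the following.

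- The unchanged algorithm terminates for all tolerances, within an explicit number of iterations (Theorem 1).
- Its output is as claimed in [5] under a condition (C) on the partitions (Theorem 1). For strictly increasing constraints, (C) follows from the covering property stated in [5]. For smooth data with positive partial derivatives, it holds when $\eta$ is small relative to $\epsilon$ (Lemma 2).
- With two steps amended, the full statement holds for all tolerances, without (C) (Theorem 2).

Section 2 treats the partition and the bounds, and Section 3 contains the algorithms and the theorems. Examples and conclusions follow in Sections 4 and 5. No lemma of [5] is used.

## 2. Preliminary Results

### 2.1. PARTITION SCHEME

Fix $\epsilon,\eta>0$. Put $J=\{1,\dots,n\}$ and $G(x)=\max_i\,[g_i(x)-b_i]$. Inequalities between vectors, strict ones included, hold in every component, and $x_Q$ denotes $(x_j)_{j\in Q}$.

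For a box $B=[\alpha,\beta]\subseteq X$, define its set of *long sides* and its *height* by

$$
Q=\{j\in J\mid \beta_j-\alpha_j>\eta\},\qquad
h(B)=\sum_{j\in J}\min\{d\in\mathbb Z_{\ge0}\mid \beta_j-\alpha_j\le 2^d\eta\}.
$$

Suppose that $Q\ne\emptyset$, and let $q=\min Q$. Let $\gamma\in B$ divide all long sides in the same ratio, that is, $\gamma_Q=\alpha_Q+s(\beta_Q-\alpha_Q)$ with $s\in[0,1]$. The *children* of $B$ at $\gamma$ are the $2|Q|-2$ boxes

$$
\begin{aligned}
B_j^+&=\{x\in B\mid x_j\ge\gamma_j,\ \ x_i\le\gamma_i\text{ for all }i\in Q\text{ with }i<j\},\\
B_j^-&=\{x\in B\mid x_j\le\gamma_j,\ \ x_i\ge\gamma_i\text{ for all }i\in Q\text{ with }i<j\},
\end{aligned}
\qquad j\in Q\setminus\{q\}.
$$

These are the boxes of [5, (2) and Remark 1].

**LEMMA 1.**

(i) *Every child contains $\gamma$ and has height at most $h(B)-1$.*

(ii) *If $x\in B$ lies in no child, then $x_Q\le\gamma_Q$ or $x_Q>\gamma_Q$.*

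*Proof.* (i) The point $\gamma$ satisfies all the defining inequalities. In $B_j^+$ and $B_j^-$, sides $q$ and $j$ are multiplied by $s$ and $1-s$ in some order. So a long side is at least halved, and its term in $h$ drops by at least one. No other term grows.

(ii) If $x_q\le\gamma_q$, a least $j\in Q$ with $x_j>\gamma_j$ would put $x$ in $B_j^+$. If $x_q>\gamma_q$, a least $j\in Q$ with $x_j\le\gamma_j$ would put $x$ in $B_j^-$. ∎

A partition loses nothing of importance if it satisfies

$$
f(x)\le f(\gamma)+\epsilon\quad\text{for every }x\in S\cap B\text{ that lies in no child.}\tag{C}
$$

**LEMMA 2.** *Let $G(\gamma)=0$. Then (C) holds in each of the following cases.*

(a) *The $g_i$ are strictly increasing in each variable, and every point of $B$ outside the children is $\le\gamma$ or $\ge\gamma$. The latter is automatic when $Q=J$.*

(b) *The data are continuously differentiable, with $\partial f/\partial x_j\le L$ and $0<\mu\le\partial g_i/\partial x_j\le M$ on $X$ for all $i,j$, and $nLM\eta\le\mu\epsilon$.*

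*Proof.* Let $x\in S\cap B$ lie in no child.

(a) Every point $\ge\gamma$ other than $\gamma$ is infeasible, so $x\le\gamma$ and $f(x)\le f(\gamma)$. The statement about $Q=J$ follows from Lemma 1(ii).

(b) Put $p=\sum_j\max\{x_j-\gamma_j,0\}$ and $r=\sum_j\max\{\gamma_j-x_j,0\}$. By Lemma 1(ii), $p\le n\eta$ or $r\le n\eta$. For a constraint active at $\gamma$, the mean value theorem gives $0\ge g_i(x)-g_i(\gamma)\ge\mu p-Mr$. In both cases $p\le nM\eta/\mu$, whence $f(x)-f(\gamma)\le Lp\le\epsilon$. ∎

### 2.2. UPPER BOUNDS

An *upper bound* for $B=[\alpha,\beta]$ will mean a number $U(B)$ such that

$$
f(x)\le U(B)\le f(\beta)\qquad\text{for all }x\in S\cap B.\tag{1}
$$

The choice $U(B)=f(\beta)$ is always available. The bounding step of [5] prescribes a change of variables that makes the data convex. It cuts the transformed box down to a polytope containing the transformed feasible set, and takes the largest objective value at a vertex. This number satisfies (1), because a convex function on a polytope is maximized at a vertex and every vertex corresponds to a point of $B$. We use nothing about the bounds except (1).

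## 3. The Algorithm

We use the two notions of accuracy from [5]. A point $x\in S$ is *$\epsilon$-optimal* if $f(x)\ge f^*-\epsilon$. It is *$\eta$-optimal* if it belongs to a box $[\alpha,\beta]$ with $\|\beta-\alpha\|_\infty\le\eta$ and $f(\alpha)\le f^*\le f(\beta)$.

The method keeps a list of boxes and an incumbent $x_{\rm best}$ with value $f_{\rm best}$. Write $\bar U$ for the largest bound in the list, with $\bar U=-\infty$ if the list is empty. Problem $(P)$ is trivial when $l\notin S$ or $u\in S$, so we assume $l\in S$ and $u\notin S$. In our notation, the algorithm of [5] reads as follows.

**ALGORITHM 1**

*Step 0 (Initialization).* Let the list consist of $X$, with $U(X)=f(u)$, and let $x_{\rm best}=l$.

*Step 1 (Box Selection).* Take a listed box $B=[\alpha,\beta]$ with $U(B)=\bar U$. If it has no long side, stop and return $\alpha$.

*Step 2 (Boundary Point).* Delete $B$ from the list. Find $\gamma$ with $G(\gamma)=0$ on the segment from $\alpha$ to $\beta$.

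*Step 3 (Local Search).* A local search from $\gamma$ gives a feasible point of value at least $f(\gamma)$. Make it the incumbent if its value exceeds $f_{\rm best}$.

*Step 4 (Partition).* Add the children of $B$ at $\gamma$ to the list. Delete every box whose upper corner has value at most $f_{\rm best}$.

*Step 5 (Upper Bounding).* Compute a bound satisfying (1) for each listed box.

*Step 6 (Fathoming).* Delete every box whose bound is at most $f_{\rm best}$. If $\bar U<f_{\rm best}+\epsilon$, stop and return $x_{\rm best}$. Otherwise begin a new iteration at Step 1.

*Remark 1.* Step 4 of [5] describes the children as a partition of $B\setminus([\alpha,\gamma)\cup(\gamma,\beta])$, and the bounding step there requires strictly increasing data. Whenever this description is accurate, Lemma 2(a) gives (C). On that reading of Step 4, the next theorem contains [5, Theorem 2].

**THEOREM 1.** *For all $\epsilon,\eta>0$, Algorithm 1 stops within $(2n)^{h(X)}$ iterations. If every partition it makes satisfies (C), then it returns an $\eta$-optimal solution in Step 1 or an $\epsilon$-optimal solution in Step 6.*

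*Proof.* Every listed box satisfies $G(\alpha)\le0\le G(\beta)$: this holds for $X$, and each child contains a zero of $G$. Thus $\alpha$ is feasible and Step 2 can be carried out.

Give each listed box $B$ the weight $(2n)^{h(B)}$. By Lemma 1(i), a partition replaces a box by fewer than $2n$ boxes of smaller height, so it lowers the total weight. At the start of each iteration the total weight is a positive integer, and initially it is $(2n)^{h(X)}$. This proves the iteration bound.

Now assume (C). A feasible point can cease to be covered by the list only through a partition or a deletion test, and in either case its value is at most $f_{\rm best}+\epsilon$. Since $f_{\rm best}$ never decreases, (1) gives

$$
f^*\le\max\{f_{\rm best}+\epsilon,\ \bar U\}\tag{2}
$$

at every stopping test in Step 6. If the test succeeds, the maximum is $f_{\rm best}+\epsilon$, so $x_{\rm best}$ is $\epsilon$-optimal. If it fails, the maximum is $\bar U$, so the next selected box satisfies

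$$
f(\alpha)\le f^*\le\bar U\le f(\beta).
$$

The first box $X$ satisfies these inequalities too. Hence a stop in Step 1 returns an $\eta$-optimal point. ∎

*Remark 2.* The convexification in [5] assumes twice differentiable data with positive partial derivatives, so the constants of Lemma 2(b) exist in that setting. A point that is $\eta'$-optimal for some $\eta'\le\eta$ is also $\eta$-optimal. For such data, the unchanged algorithm therefore meets any prescribed pair of tolerances when it is run with $\eta'=\min\{\eta,\ \mu\epsilon/(nLM)\}$.

Condition (C) can also be avoided, without smoothness or knowledge of any constants. Let $I=J\setminus Q$ be the set of short sides. We search for $\gamma$ on the face of $B$ where $x_I=\alpha_I$, and keep one extra small box to account for the points that are dropped. The last feasible point of a segment, used below, is the projection familiar from polyblock methods [4, 7].

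**ALGORITHM 2.** Proceed as in Algorithm 1, with two changes.

*Step 2′.* Delete $B$ from the list. Let $\gamma$ be the last feasible point on the segment from $\alpha$ to $(\beta_Q,\alpha_I)$.

*Step 4′.* Put $\gamma'=(\gamma_Q,\beta_I)$. Add $T=[\gamma,\gamma']$ to the list with the bound $U(T)=f(\gamma')$, which Step 5 never alters. Then perform Step 4.

*Remark 3.* If the $g_i$ are strictly increasing, the two algorithms coincide as long as $Q=J$. Indeed, they then find the same $\gamma$, and $T=\{\gamma\}$ is deleted at once.

**THEOREM 2.** *For all $\epsilon,\eta>0$, Algorithm 2 stops within $(2n)^{h(X)}$ iterations, at an $\eta$-optimal solution in Step 1 or at an $\epsilon$-optimal solution in Step 6.*

*Proof.* Every new box contains the feasible point $\gamma$, so all lower corners are feasible. As $S$ is closed, Step 2′ is well defined. Since $h(T)=0<h(B)$, a partition still creates fewer than $2n$ boxes, all of smaller height. The iteration bound follows as before.

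Let $x\in S\cap B$ lie in no child. If $x_Q>\gamma_Q$, then the segment of Step 2′ continues beyond $\gamma$, and its points just beyond $\gamma$ are $\le x$. They would be feasible, contrary to the choice of $\gamma$. So Lemma 1(ii) gives $x\le\gamma'$, and $f(x)\le U(T)$.

The box $T$ is never partitioned, and it stays in the list with this bound until $U(T)\le f_{\rm best}$. Hence (2) holds, and the proof ends as for Theorem 1. ∎

## 4. Illustrative Examples

The first example shows that (C) cannot be omitted from Theorem 1, even for analytic data with positive partial derivatives. We assume only that the local search does not leave a strict local maximizer.

**EXAMPLE 1.** Let $\epsilon=\eta=1$, write $c=\cos(\pi x_1/2)$, and consider

$$
\begin{aligned}
\max\quad & f(x)=5(x_1+8x_2)+c^2-c\\
\text{s.t.}\quad & x_1+8x_2\le16,\qquad x\in X=[0,16]\times[0,2].
\end{aligned}
$$

(A translation moves $X$ into the positive orthant, if desired.) We have $\partial f/\partial x_1\ge5-3\pi/2>0$ and $\partial f/\partial x_2=40$. Since $c^2-c\le2$, the optimal value is $f^*=82$, attained at $(2,7/4)$.

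For $0<c<1$ we have $c^2-c<0$. So every point of the line $x_1+8x_2=16$ in $X$ with $x_1$ a multiple of $4$ is a strict local maximizer, of value $80$.

Algorithm 1 first finds $\gamma=(8,1)$ and creates the children

$$
[0,8]\times[1,2]\qquad\text{and}\qquad[8,16]\times[0,1].
$$

Their diagonal boundary points are $(4,3/2)$ and $(12,1/2)$. All three points are strict local maximizers of value $80$. Each of the two boxes has $Q=\{1\}$, so it neither causes a stop in Step 1 nor has any children. Whatever bounds are used, the algorithm stops in Step 6 with

$$
f_{\rm best}=80<81=f^*-\epsilon .
$$

Its output is not $\epsilon$-optimal, contrary to [5, Theorem 2].

**EXAMPLE 2.** Apply Algorithm 2 to the same problem. The first iteration is unchanged. Both children contain feasible points of value $82$, so both survive it.

In these children Step 2′ finds $(8,1)$ and $(16,0)$, again strict local maximizers of value $80$. The corresponding extra boxes are $\{8\}\times[1,2]$ and $\{16\}\times[0,1]$, each with bound $120$. Once either is listed, the test in Step 6 cannot succeed. The algorithm stops in Step 1 at one of these boxes, and the inequalities $80\le f^*\le120$ confirm that its lower corner is $\eta$-optimal.

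## 5. Conclusions

For continuous nondecreasing data, the method of Sun and Li terminates because every child has a long side that has been at least halved. This bounds the number of iterations by $(2n)^{h(X)}$, independently of the local search and of the quality of the bounds. The optimality assertion is false for some tolerances. It follows from inequality (2) under condition (C), and it holds for all tolerances once Steps 2 and 4 are amended as in Algorithm 2.

## References

1. Horst, R. and Tuy, H. (1993), *Global Optimization: Deterministic Approaches*, Springer-Verlag, Heidelberg.
2. Matthiesen, B., Hellings, C., Jorswieck, E.A. and Utschick, W. (2019), Mixed monotonic programming for fast global optimization, arXiv:1910.07853.
3. Rashwan, A. (2026), Refined outer-approximation algorithms for monotonic optimisation, arXiv:2608.13694.
4. Rubinov, A., Tuy, H. and Mays, H. (2001), An algorithm for monotonic global optimization problems, *Optimization* 49, 205–221.
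5. Sun, X.L. and Li, J.L. (2006), A branch-and-bound based method for solving monotone optimization problems, *Journal of Global Optimization* 35, 367–385.
6. Sun, X.L., McKinnon, K.I.M. and Li, D. (2001), A convexification method for a class of global optimization problems with applications to reliability optimization, *Journal of Global Optimization* 21, 185–199.
7. Tuy, H. (2000), Monotonic optimization: problems and solution approaches, *SIAM Journal on Optimization* 11, 464–494.
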